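# STOCHASTIC PROGRAMS WITH INTERVAL OR RANK-ONE RECOURSE: THE TAIL OF THE SECOND-STAGE COST

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper takes up an example from Section III of Walkup and Wets [11]. Its second stage minimizes $y\ge0$ subject to $wy=1-x_1$, with $w$ distributed on $[0,1]$. For $x_1<1$ the example has two defects. The expected cost is infinite if $w$ is uniform, although it is finite if $P\{w\le\lambda\}=\lambda^2$. Also, the program is feasible with probability one but infeasible at the point $w=0$ of the support. We ask whether the second defect measures the first: *can the number of finite moments of the cost be read from the infeasible points of the support?* We show that it can, for two forms of random recourse with positive costs.

For a first-stage decision $x$ put $h=p-Tx$. The second-stage cost is

$$Q=Q(q,h,W)=\min\{qy \mid Wy=h,\ y\ge 0\}, \tag{1.1}$$

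where $W$ is $m\times n$, and $Q=+\infty$ or $-\infty$ if the program is infeasible or unbounded. Its dual maximizes $\pi h$ subject to $\pi W\le q$. As in [11], pos $W$ is the cone spanned by the columns $W_j$, the set $K_2$ consists of those $x$ for which (1.1) is almost surely feasible, and $\tilde\Xi_{pT}$ is the support of $(p,T)$.

We say the *costs are positive* if $q\ge0$ and $q_j>0$ for every column $W_j$ that is not fixed. Thus slack columns may be free of charge. We write $A\asymp B$ if $A/B$ lies between positive constants, which may depend on the program.

\* \* \* \* \*

The two forms are the following. Both allow an arbitrary pattern of fixed entries.

(i) *Interval recourse.* The random entries of $W$ are independent, and each ranges over a compact interval. If $e$ is an *end* of such an interval, let $\delta_e$ be the distance of the entry from $e$, divided by the length of the interval. Each end is assumed to have a *weight* $\alpha_e>0$ with

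$$P\{\delta_e\le\lambda\}\asymp\lambda^{\alpha_e},\qquad 0<\lambda\le1. \tag{1.2}$$

No density is required. Both ends of a uniform entry have weight 1.

(ii) *Rank-one recourse.* For the given $x$,

$$\begin{bmatrix}W&h\\ q&0\end{bmatrix}=M_0+z_1M_1+\dots+z_dM_d, \tag{1.3}$$

where $M_1,\dots,M_d$ have rank at most one, and $z$ has a density on $[0,1]^d$ bounded above and away from zero. This includes every program in which the entries of $q,p,T,W$ are constants or independent uniform variables.

In both cases we obtain laws of the form

$$P\{Q>t\}\asymp t^{-\kappa}(\log t)^{\ell-1},\qquad t\to\infty. \tag{1.4}$$

Under (1.4) the positive part of $Q$ has a finite moment of order $s>0$ exactly when $s<\kappa$.

Section II determines $\kappa$ and $\ell$ for every almost surely feasible program with interval recourse and fixed $q,h$. With positive costs, $\kappa$ is the least total weight of the ends occupied by an infeasible matrix. Section III treats rank-one recourse with $Q$ almost surely finite. Each tail of $Q$ either vanishes eventually or has an integer exponent. With positive costs, $\kappa$ is the codimension of the set of infeasible $z$.

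For fixed recourse with finite variances, Theorem (2.2) of [11] shows that the expected cost is less than $+\infty$ throughout $K_2$. For random matrices, Bereanu [2] gives conditions making the optimum continuous in the data, and Rohn [8] characterizes feasibility throughout a box of data. These conditions exclude the infeasible points studied here. For Gaussian data, tail estimates of order $1/t$ are known for condition numbers of conic systems [4] and of matrices with prescribed zeros [3]. The theory of subanalytic volumes [5] implies that a nonvanishing tail in case (ii) has the form (1.4) for *some rational* $\kappa$, but does not identify it.

The closest exact result known to us concerns a different model. Tournier [10] shows that the integrability exponent of the Green function of a finite random walk in a Dirichlet environment is a minimum of weights of cuts. His upper tail bound contains an unspecified power of the logarithm.

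## II. Stochastic Programs with Interval Recourse

Let $B$ be the box of matrices whose random entries lie in their intervals. For a set $C$ of ends let $\alpha(C)=\sum_{e\in C}\alpha_e$. For $W\in B$ let $\alpha(W)$ be the total weight of the ends *occupied* by $W$, that is, those with $\delta_e=0$. The set $B^\circ$ of matrices occupying no end has probability one.

A row vector $\pi$ *selects* the lower ends of the random entries in row $i$ if $\pi_i>0$, and their upper ends if $\pi_i<0$. This is the choice of extreme matrices used in [8]. Put $\sigma_j(\pi)=-\min_{W\in B}\pi W_j$. Then for $W\in B$,

$$\pi W_j=-\sigma_j(\pi)+\sum_e|\pi_i|\,\rho_e\,\delta_e . \tag{2.1}$$

Here the sum is over the selected ends $e$ in column $j$, the index $i$ is the row of $e$, and $\rho_e$ is the length of its interval.

We say $\pi$ *conforms* to $\pi'$ if $\pi_i\pi_i'>0$ whenever $\pi_i\ne0$. On the cone of vectors conforming to a given vector, the functions $\sigma_j$ and $|\pi_i|$ are linear.

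**Definition (2.2).** Let $q$ and $h$ be fixed.

(a) A *certificate* is a vector $\pi$ with $\pi h>0$ and $\sigma_j(\pi)\ge0$ for all $j$. Its *cut* $C(\pi)$ consists of the ends it selects in columns with $\sigma_j(\pi)=0$.

(b) A certificate is *admissible* if it conforms to a vector $\pi^*$ satisfying $\pi^*W^*\le q$ for some $W^*\in B^\circ$.

(c) A *chain* is a sequence $\pi^1,\dots,\pi^r$ of admissible certificates in which $\pi^k$ conforms to $\pi^{k+1}$, and $\sigma_j(\pi^k)>0$ implies $\sigma_j(\pi^{k+1})>0$.

(d) $\kappa$ is the least weight of the cut of an admissible certificate, with $\kappa=\infty$ if there is none. $\ell$ is the greatest length of a chain whose cuts are distinct and all of weight $\kappa$.

These notions depend only on the signs of $\pi_i$, $\sigma_j(\pi)$ and $\pi h$, so only finitely many cases enter into $\kappa$ and $\ell$.

**Theorem (2.3).** *Suppose (1.1) has interval recourse, $q$ and $h$ are fixed, and the program is almost surely feasible.*

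*(a) If $\kappa=\infty$, then $Q$ is almost surely bounded above by a constant.*

*(b) Otherwise $\kappa>0$ and (1.4) holds.*

*(c) If the costs are positive, every certificate is admissible, and*

$$\kappa=\min\{\alpha(W)\mid W\in B,\ h\notin\operatorname{pos}W\},$$

*the minimum over the empty set being $\infty$.*

In the example of [11] the only infeasible matrix is $w=0$. Its weight is 1 for the uniform distribution and 2 for the triangular one, which accounts for the difference between their expectations.

For an example of stable recourse with a logarithm, take $w_1,w_2,w_3$ independent and uniform on $[0,1]$, and

$$W=\begin{bmatrix}w_1&w_2\\-w_3&1\end{bmatrix},\quad h=\begin{bmatrix}1\\0\end{bmatrix},\quad q=(1,1),\quad Q=\frac{1+w_3}{w_1+w_2w_3}. \tag{2.4}$$

The certificates $(1,0)$ and $(1,-1)$ form a chain. Their cuts are $\{w_1=0,\,w_2=0\}$ and $\{w_1=0,\,w_3=0\}$, and there are no other cuts. Thus the tail is of order $t^{-2}\log t$.

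Every pair $(\kappa,\ell)$ of positive integers occurs with uniform entries. Take a production line of $\ell$ stages, each having $\kappa$ parallel machines with independent yields uniform on $[0,1]$. With unit costs on all inputs, the cost of one unit of output is within a factor $\ell$ of $\prod_i(\max_jw_{ij})^{-1}$.

We now let $q,p,T$ be random. For $s\ge0$ define

$$H_s=\bigcap_{W\in B,\ \alpha(W)\le s}\operatorname{pos}W,\qquad K^{(s)}=\{x\mid p-Tx\in H_s\text{ for all }(p,T)\in\tilde\Xi_{pT}\}. \tag{2.5}$$

**Theorem (2.6).** *Suppose the program has interval recourse and $(q,p,T)$ is independent of $W$.*

*(a) Each $H_s$ is a polyhedral cone. Each $K^{(s)}$ is closed and convex, and is a polyhedron if $T$ is fixed. Moreover $K^{(0)}=K_2$.*

*(b) Suppose the costs are almost surely positive, $s>0$, and $|q|(|p|+|T|)$ has a finite moment of order $s$. Then $E\{Q^s\}<\infty$ if and only if $x\in K^{(s)}$.*

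Consider uniform entries, positive costs, and $(q,p,T)$ with finite variances. Requiring feasibility for the matrices with no entry at an end gives $K_2$. Requiring it for those with *at most one* entry at an end gives exactly the decisions of finite expected cost. Requiring it for all of $B$ gives the intersection in formula (3.3) of [11].

The rest of this section contains the proofs. The first lemma relates cuts to infeasible matrices. The next two compare $\log Q$ with packings of the cuts of a chain under the capacities

$$\omega_e=\log(1/\delta_e).$$

Describing orders of magnitude in a cone by chains of faces is a familiar idea in tropical geometry; see [1].

**Lemma (2.7).** *If $W\in B$ and $h\notin\operatorname{pos}W$, then $W$ occupies every end in the cut of some certificate. Conversely, for each certificate $\pi$ some infeasible $W\in B$ occupies exactly the ends in $C(\pi)$. If $C(\pi)$ is empty, (1.1) is infeasible with positive probability.*

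*Proof.* If $h\notin\operatorname{pos}W$, Farkas' lemma gives $\pi$ with $\pi W\le0$ and $\pi h>0$. By (2.1), $\pi$ is a certificate and $\delta_e=0$ on its cut.

Conversely, let $\pi$ be a certificate. By (2.1), $\pi W\le0$ whenever $\delta_e=0$ on $C(\pi)$ and $\delta_e$ is sufficiently small at the other selected ends. Such a $W$ can be chosen to occupy no further end. If $C(\pi)$ is empty, these conditions have positive probability by (1.2). ∥

For a pair $v=(\pi,\varepsilon)$ write $S_j(v)=\varepsilon q_j+\sigma_j(\pi)$.

**Lemma (2.8).** *There is a constant $c$ with the following property. If $W\in B^\circ$ and $\exp c<Q<\infty$, then there are a chain with distinct cuts $C_1,\dots,C_r$ and numbers $\theta_k\ge0$ such that*

$$\sum_k\theta_k\ge\log Q-c,\qquad \sum_{k:\,e\in C_k}\theta_k\le\omega_e\quad\text{for every end }e.$$

*Proof.* Let $\bar\pi$ be an optimal dual solution. Consider the polyhedral cone of pairs $(\pi,\varepsilon)$ such that $\pi$ conforms to $\bar\pi$ and the functions

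$$|\pi_i|,\qquad S_j,\qquad \varepsilon,\qquad \pi h \tag{2.9}$$

are nonnegative. All these functions are linear on the cone. The cone depends only on the signs of $\bar\pi$, so we may fix generators $g^1,\dots,g^N$ for each of the finitely many cones in advance.

The point $v=(\bar\pi,1)/Q$ has $\pi h=1$ and $\varepsilon=1/Q$. By (2.1) and $\bar\pi W\le q$, it lies in the cone, and

$$S_j(v)\ge|\pi_i(v)|\,\rho_e\delta_e \tag{2.10}$$

for each end $e$ selected by $\bar\pi$, where $(i,j)$ is the position of $e$.

Write $v=\sum\lambda_\nu g^\nu$ with $\lambda_\nu\ge0$. For a function $\phi$ in (2.9), let $\lambda(\phi)$ be the largest $\lambda_\nu$ for which $\phi(g^\nu)>0$, or zero if there is none. Since $\phi$ is nonnegative on all the generators,

$$M^{-1}\lambda(\phi)\le\phi(v)\le M\lambda(\phi), \tag{2.11}$$

with $M\ge1$ independent of $W$.

Now truncate the sum, putting

$$v^\tau=\sum_{\lambda_\nu>\tau}\lambda_\nu g^\nu,\qquad M/Q\le\tau<1/M.$$

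We have $\phi(v^\tau)>0$ exactly when $\lambda(\phi)>\tau$. By (2.11), $\lambda(\varepsilon)\le M/Q$ and $\lambda(\pi h)\ge1/M$. Hence $v^\tau=(\pi^\tau,0)$, where $\pi^\tau$ is a certificate. It is admissible because it conforms to $\bar\pi$. As $\tau$ decreases, the vectors $\pi^\tau$ run through a chain with at most $N$ members.

Let $\theta_k'$ be the measure, with respect to $d\tau/\tau$, of the set of $\tau$ giving the $k$-th member. Then $\sum\theta_k'=\log Q-2\log M$. An end $e$ selected by $\bar\pi$ lies in $C(\pi^\tau)$ exactly when

$$\lambda(S_j)\le\tau<\lambda(|\pi_i|),$$

and no other end lies in any of these cuts. By (2.10) and (2.11), $\lambda(|\pi_i|)/\lambda(S_j)\le M^2/(\rho_e\delta_e)$. Therefore

$$\sum_{k:\,e\in C_k}\theta_k'\le\omega_e+c_1$$

for a constant $c_1\ge0$.

The numbers $\theta_k=\max(\theta_k'-c_1,0)$ satisfy the required inequalities with $c=2\log M+Nc_1$. If a cut is repeated, retain one of its certificates and add the corresponding numbers $\theta_k$. ∥

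**Lemma (2.12).** *Fix a chain $\pi^1,\dots,\pi^r$ with cuts $C_k$. Let $\pi^*$ be a vector showing that $\pi^r$ is admissible, and let $E^*$ be the set of ends selected by $\pi^*$. There is a constant $c>0$ such that, if $W\in B^\circ$, $\theta_k\ge0$, $L=\sum\theta_k\ge c$, and*

$$\omega_e\ge c+\sum_{k:\,e\in C_k}\theta_k\qquad\text{for all }e\in E^*, \tag{2.13}$$

*then $Q\ge\exp(L-c)$.*

*Proof.* Put $v^k=(\pi^k,0)$ for $k\le r$ and $v^{r+1}=(\pi^*,1)$. All the first components conform to $\pi^*$, and $S_j(v^k)\ge0$ for all $j$ and $k$. Applying (2.1) at $W^*\in B^\circ$ shows that $S_j(v^{r+1})>0$ whenever column $j$ contains an end of $E^*$.

Put $\lambda_k=\exp(-\theta_1-\dots-\theta_{k-1})$ and

$$v=\sum_{k=1}^{r+1}\lambda_kv^k=(\pi,\exp(-L)).$$

The ends selected by $\pi$ are those in $E^*$. Let $e\in E^*$ have position $(i,j)$. Let $a$ be the first index with $\pi_i(v^a)\ne0$, and $b$ the first with $S_j(v^b)>0$. For a constant $M$,

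$$|\pi_i|\le M\lambda_a,\qquad S_j(v)\ge\lambda_b/M.$$

The end $e$ belongs to $C_k$ exactly when $a\le k<b$. Thus (2.13) gives $\delta_e\le\exp(-c)\lambda_b/\lambda_a$. This holds also when $a\ge b$, since the ratio is then at least one. Consequently

$$|\pi_i|\,\delta_e\le M^2\exp(-c)\,S_j(v).$$

For $c$ large, the sum in (2.1) is therefore at most $S_j(v)$, and so $\pi W\le\exp(-L)q$. Weak duality gives

$$Q\ge\exp(L)\,\pi h\ge\exp(L)\,\pi^1h+\pi^*h.$$

Since $\pi^1h>0$, the assertion follows on enlarging $c$. ∥

*Proof of Theorem (2.3).* Part (a) follows from Lemma (2.8), and Lemma (2.7) shows that $\kappa>0$.

For (b), note that $P\{\omega_e\ge u\}\asymp\exp(-\alpha_eu)$ for $u\ge0$. Ends selected by a single vector belong to different entries, so their variables $\omega_e$ are independent. This applies to the union of the cuts of a chain and to $E^*$.

We first prove the upper bound. Let $t$ be large and $L=\log t-c$. If $t<Q<\infty$ and $W\in B^\circ$, apply Lemma (2.8), scale the $\theta_k$ to have sum $L$, and round them down. The resulting integers satisfy $L-r<\sum\theta_k\le L$ and the same capacity inequalities. For a given sequence of cuts and given integers, these inequalities have probability at most a constant times

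$$\exp\Big(-\sum_k\theta_k\alpha(C_k)\Big)\le\exp(\kappa r-\kappa L)\,\exp\Big(-\sum_k\theta_k(\alpha(C_k)-\kappa)\Big).$$

The sum over the coordinates with $\alpha(C_k)>\kappa$ converges. At most $\ell$ coordinates remain, because a subsequence of a chain is a chain. Once the others are given, these can be chosen in $O(L^{\ell-1})$ ways. There are finitely many sequences of distinct cuts, so the upper bound in (1.4) follows.

For the lower bound, choose a chain with $\ell$ distinct cuts of weight $\kappa$, and put $u_e(\theta)=\sum_{k:\,e\in C_k}\theta_k$. We claim that the linear map $\theta\mapsto u(\theta)$ is one-to-one. Since $C_k$ and $C_{k-1}$ are distinct and of equal weight, $C_k$ contains an end outside $C_{k-1}$. An end belongs to the cuts of a chain for an interval of indices, so this end lies in no earlier cut. Also $C_1$ is nonempty. The incidence vectors of the cuts are therefore linearly independent.

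Let $L=\lceil\log t+c\rceil+1$, with $c$ from Lemma (2.12). For each nonnegative integer vector $\theta$ with sum $L$, let $A_\theta$ be the event (2.13). There are $\asymp L^{\ell-1}$ such events. Each has probability $\asymp\exp(-\kappa L)$ and implies $Q>t$ almost surely. From $\max(u,u')=\frac12(u+u'+|u-u'|)$ we obtain

$$P(A_\theta\cap A_{\theta'})\le\text{const}\cdot\exp\Big(-\kappa L-\tfrac12\sum_e\alpha_e|u_e(\theta-\theta')|\Big).$$

By the claim, the last sum is a norm of $\theta-\theta'$. Hence the sum of these probabilities over $\theta'$ is $O(\exp(-\kappa L))$. The Cauchy–Schwarz inequality now gives

$$P\Big(\bigcup_\theta A_\theta\Big)\ge\frac{\big(\sum_\theta P(A_\theta)\big)^2}{\sum_{\theta,\theta'}P(A_\theta\cap A_{\theta'})}\ge\text{const}\cdot L^{\ell-1}\exp(-\kappa L).$$

This proves (b).

For (c), let $\pi$ be a certificate and $W^*\in B^\circ$. In a fixed column $\pi W_j^*=-\sigma_j(\pi)\le0\le q_j$, and in every other column $q_j>0$. Thus a small positive multiple of $\pi$ serves as $\pi^*$. The formula for $\kappa$ follows from Lemma (2.7). ∥

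*Proof of Theorem (2.6).* By Lemma (2.7), $h\in H_s$ if and only if $\pi h\le0$ for every $\pi$ satisfying $\alpha(C(\pi))\le s$ and $\sigma_j(\pi)\ge0$ for all $j$. These $\pi$ form a finite union of relatively open polyhedral cones, specified by the signs of $\pi_i$ and $\sigma_j(\pi)$. Hence $H_s$ is polyhedral, say $H_s=\{h\mid Uh\le0\}$.

It follows that $K^{(s)}$ is closed and convex. If $T$ is fixed, it is given by the finitely many inequalities $UTx\ge\sup Up$, the supremum being taken componentwise over the support. Since $H_s$ is closed, $x\in K^{(s)}$ is equivalent to $p-Tx\in H_s$ almost surely. By Lemma (2.7), $H_0$ is the set of $h$ which are almost surely feasible. Independence then gives $K^{(0)}=K_2$.

For (b), let $h^1,\dots,h^N$ generate $H_s$. By Carathéodory's theorem, each $h\in H_s$ is a nonnegative combination of linearly independent generators, and hence has coefficients $O(|h|)$. Writing $\mathbf 1$ for the vector of unit costs, we get

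$$0\le Q(q,h,W)\le\text{const}\cdot|q|\,|h|\sum_\nu Q(\mathbf 1,h^\nu,W).$$

Each program on the right is feasible on $B^\circ$ and has $\kappa>s$ by Theorem (2.3)(c). Its value therefore has a finite moment of order $s$. By independence, $E\{Q^s\}<\infty$ for $x\in K^{(s)}$.

If $x\notin K^{(s)}$, then $h\notin H_s$ with positive probability. Conditionally on such a pair $(q,h)$, either the program is infeasible with positive probability, or Theorem (2.3) applies with $\kappa\le s$. In both cases the conditional moment is infinite. ∥

## III. Stochastic Programs with Rank-One Recourse

Section II relies on the fact that a dual vector selects a worst end for every entry. This fails for a matrix $W=[D,-D]$, the form in (2.16) of [11], once $D$ is random. The infeasible points may then form a curved set passing through the interior of the support. However, for uniform entries the number in Theorem (2.3)(c) is also the codimension of the infeasible set, and in this form the result persists.

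Let $Z^+$ and $Z^-$ be the sets of $z\in[0,1]^d$ for which (1.1) and its dual, respectively, are infeasible. They are semialgebraic. The codimension of such a set is $d$ minus its dimension, and is $\infty$ for the empty set.

**Theorem (3.1).** *Suppose (1.1) has rank-one recourse and $Q$ is almost surely finite.*

*(a) Each of the probabilities $P\{\pm Q>t\}$ either vanishes for large $t$, or is $\asymp t^{-\kappa}(\log t)^{\ell-1}$ for some integers $\kappa\ge\operatorname{codim}Z^\pm\ge1$ and $1\le\ell\le d$.*

*(b) Suppose the costs are positive throughout $[0,1]^d$. If $Z^+$ is empty, $Q$ is almost surely bounded by a constant. Otherwise (1.4) holds with $\kappa=\operatorname{codim}Z^+$.*

Thus, whatever the signs of the costs, $E|Q|<\infty$ implies $E|Q|^s<\infty$ for every $s<2$. With positive costs, the expectation is finite exactly when the infeasible set has codimension at least 2.

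The restriction on rank cannot be relaxed. The program with unit costs and constraints $zy_1=1$, $zy_2=y_1$ has a single factor of rank two. Its value is $z^{-1}+z^{-2}$, so its tail exponent is $1/2$, while $Z^+$ has codimension 1.

Demmel [6] derives tails of condition numbers from volumes of tubes around the ill-posed set, and our lower bound in (b) follows that idea. The upper bound needs a different argument, because $Q$ may be much larger than the reciprocal of the distance to $Z^+$. In (2.4) the point $(0,\lambda,\lambda)$ is at distance $\lambda$ from $Z^+$, and its cost is of order $\lambda^{-2}$.

**Corollary (3.2).** *Let $D$ be an $m\times n$ matrix, $m\le n$, whose entries are constants or independent variables uniform on compact intervals. Suppose $D$ has rank $m$ almost surely, and the matrices of smaller rank form a nonempty set of codimension $\kappa$ in its support. Then for some integer $\ell\ge1$ its least singular value satisfies*

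$$P\{s_{\min}(D)<\varepsilon\}\asymp\varepsilon^\kappa(\log1/\varepsilon)^{\ell-1},\qquad\varepsilon\to0.$$

*Proof.* Let $Q_i$ be the value of (1.1) with $W=[D,-D]$, unit costs, and $h$ the $i$-th unit vector. This program has rank-one recourse, and $Q_i$ is the least 1-norm of a solution of $Dy=h$. Hence $\max_iQ_i\asymp1/s_{\min}(D)$. The rank of $D$ is less than $m$ exactly when one of these $m$ programs is infeasible. Apply Theorem (3.1)(b) to each of them. ∥

For centered, identically distributed subgaussian entries, the exponent $n-m+1$ appears in the bound of Rudelson and Vershynin [9], which also controls the dependence on dimension. The corollary allows arbitrary fixed entries but gives no such control. Nor do we have a description of $\ell$ here as simple as the one in Definition (2.2).

Both tails in Theorem (3.1) will be obtained from the following lemma.

**Lemma (3.3).** *Let $K$ be a polyhedral cone, and let $f,g,a_1,b_1,\dots,a_d,b_d$ be linear forms with $f\ge0$ on $K$. For $z\in[0,1]^d$ put*

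$$X(z)=\{v\in K\mid a_j(v)=z_jb_j(v),\ 1\le j\le d\},$$

$$V(z)=\sup\{g(v)\mid v\in X(z),\ f(v)=1\}.$$

*Let $Z$ be the set of $z$ for which $X(z)$ contains a point with $f=0$ and $g>0$. Suppose $V$ is finite almost everywhere. Then the volume of $\{V>t\}$ either vanishes for large $t$, or is $\asymp t^{-\kappa}(\log t)^{\ell-1}$ for integers $\kappa\ge\operatorname{codim}Z\ge1$ and $1\le\ell\le d$.*

*Proof.* The function $V$ is nowhere finite on $Z$. Thus $Z$ is a semialgebraic null set, and $c=\operatorname{codim}Z$ is at least 1.

*Reduction to Jacobians.* Cut $K$ by the coordinate hyperplanes and by the zero sets of $f,g,a_j,b_j,b_j-a_j$, and triangulate the resulting fan. Call the relative interiors of its simplicial cones *cells*. Each of the listed forms has constant sign on each cell.

Call a cell $\Delta$ *useful* if $f>0$ and $g>0$ on it and, for each $j$, one of the following holds throughout $\Delta$:

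$$a_j=b_j=0,\qquad\text{or}\qquad b_j\ne0\ \text{ and }\ 0\le a_j/b_j\le1.$$

Let $J$ be the set of indices of the second kind, and let $k=|J|$. On $\Delta_1=\Delta\cap\{f=1\}$ define $F=(a_j/b_j)_{j\in J}$. Let $A(\Delta,t)$ consist of those $z\in[0,1]^d$ whose $J$-coordinates lie in $F(\Delta_1\cap\{g>t\})$. Then $A(\Delta,t)\subset\{V>t\}$.

Conversely, suppose $0<t<V(z)<\infty$. Choose a maximizer $v$ lying in a cell $\Delta$ of least dimension. This cell is useful, and $z\in A(\Delta,t)$.

The $k+1$ equations $f=1$ and $a_j=z_jb_j$, $j\in J$, have no solution other than $v$ in the span of $\Delta$. For otherwise they would hold on a line through $v$, on which $g$ would be constant by optimality. The closure of $\Delta$ contains no line, so this line would meet its relative boundary and give a maximizer in a smaller cell.

It follows that $\dim\Delta_1\le k$. If the inequality is strict, $A(\Delta,t)$ is a null set. The volume of $\{V>t\}$ is therefore comparable to the sum of the volumes of $A(\Delta,t)$ over the useful cells with $\dim\Delta_1=k$. Those with $k=0$ contribute nothing for large $t$.

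Fix one of the remaining cells. The fibers of $F$ are convex, so every point of a fiber containing two points is critical. Hence $F$ is one-to-one on its regular points. Its critical values form a null set, and so

$$\operatorname{vol}A(\Delta,t)=\int_{\Delta_1\cap\{g>t\}}|\det F'|. \tag{3.4}$$

*Evaluation of the integral.* We use the sector coordinates of Hepp [7]. For an ordering $r_0,\dots,r_k$ of the generators of $\Delta$, put

$$v(u)=r_0+u_1r_1+u_1u_2r_2+\dots+u_1\cdots u_kr_k,\qquad u\in(0,1)^k.$$

As the ordering varies, the maps $u\mapsto v(u)/f(v(u))$ parametrize disjoint open sets which fill $\Delta_1$ up to a null set. Put $R_j(u)=a_j(v(u))/b_j(v(u))$ for $j\in J$. Then (3.4) is a finite sum of integrals

$$\int_{\{g(v(u))>t\,f(v(u))\}}|\det R'(u)|\,du. \tag{3.5}$$

If a form $\phi$ has no zero on $\Delta$, its nonzero values on the generators all have the same sign. Let $i(\phi)$ be the first index with $\phi(r_i)\ne0$. Then $\phi(v(u))$ is $u_1\cdots u_{i(\phi)}$ times a polynomial with no zero on the closed cube.

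Since $|a_j|\le|b_j|$ on the closure of $\Delta$, either $a_j$ vanishes there or $i(a_j)\ge i(b_j)$. Thus $R$ is a rational map whose denominators have no zero on the closed cube. In particular $\det R'=G/G_0$ for polynomials $G$ and $G_0$, where $G_0$ has no zero on the closed cube.

If $G=0$, the integral (3.5) vanishes. If $i(f)\le i(g)$, then $g/f$ is bounded and (3.5) vanishes for large $t$. In the remaining case,

$$f/g\asymp u_I=\prod_{i\in I}u_i,\qquad I=\{i\mid i(g)<i\le i(f)\}.$$

Write $G=\sum c_\mu u^\mu$ and $G^+=\sum|c_\mu|u^\mu$. On every box $\prod_i[\tau_i,2\tau_i]$, the integrals of $|G|$ and $G^+$ are comparable, with constants independent of the box. To see this, rescale the box to $[1,2]^k$; the two integrals are then norms on the space of polynomials of degree at most $\deg G$.

On such a box $u_I$ varies by a factor of at most $2^k$. Summing over dyadic boxes, we may therefore replace (3.5) by the integral of $G^+$ over $\{u_I<1/t\}$, at the expense of constant factors in the value and in $t$. For a single monomial,

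$$\int_{\{u_I<1/t\}}u^\mu\,du\asymp t^{-\kappa(\mu)}(\log t)^{\ell(\mu)-1},\qquad\kappa(\mu)=1+\min_{i\in I}\mu_i,$$

where $\ell(\mu)\le d$ is the number of indices attaining the minimum. Indeed, in the variables $-\log u_i$ this is a constant times the tail of a sum of independent exponential variables with rates $\mu_i+1$. Taking the dominant term over the finitely many cells, orderings and monomials gives the asserted form with integer exponents.

*The bound on the exponent.* It remains to show that $\mu_i\ge c-1$ for every $i\in I$ and every monomial of $G$. Consider the open facet on which $u_i=0$ and the other coordinates lie in $(0,1)$. There $v(u)\in K$, and by the definition of $I$,

$$f(v(u))=0,\qquad g(v(u))>0.$$

By continuity, $a_j(v(u))=R_j(u)\,b_j(v(u))$ for $j\in J$. For $j\notin J$, both $a_j$ and $b_j$ vanish at $v(u)$. Hence every $z$ whose $J$-coordinates equal $R(u)$ belongs to $Z$.

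The image of the facet under $R$ therefore has dimension at most $k-c$. So the partial derivatives of $R$ along the facet span at most $k-c$ dimensions, and $R'$ has corank at least $c-1$ at every point of the facet. The determinant of an analytic matrix function of $u_i$ vanishes at $u_i=0$ to order at least its corank there. Thus $u_i^{c-1}$ divides $G$. ∥

*Proof of Theorem (3.1).* By the bounds on the density, we may take $z$ uniform. Write $M_j=\beta_j\gamma_j$, with $\beta_j$ a column and $\gamma_j$ a row.

For the upper tail, take $v=(\pi,f,a_1,\dots,a_d)$ and $b_j=(\pi,-f)\beta_j$. Consider the row vector

$$(\pi,-f)M_0+\sum_ja_j\gamma_j.$$

Define $K$ by requiring that $f\ge0$ and that the first $n$ components of this vector be nonpositive. Let $g$ be its last component. When $a_j=z_jb_j$ for all $j$, the vector equals $(\pi W-fq,\ \pi h)$. By duality $V=Q$ wherever $Q$ is finite, and by Farkas' lemma $Z=Z^+$.

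For the lower tail, take $v=(y,f,a_1,\dots,a_d)$ and $b_j=\gamma_j\binom{y}{-f}$. Consider the column vector

$$M_0\binom{y}{-f}+\sum_ja_j\beta_j.$$

Define $K$ by requiring that $y\ge0$, $f\ge0$, and that the first $m$ components of this vector vanish. Let $-g$ be its last component. When $a_j=z_jb_j$ for all $j$, the vector equals $\binom{Wy-fh}{qy}$. Hence $V=-Q$ and $Z=Z^-$. Part (a) now follows from Lemma (3.3).

In (b) we have $Q\ge0$, so (a) settles the case in which $Z^+$ is empty. Otherwise let $c=\operatorname{codim}Z^+$. The set $Z^+$ is the union of the semialgebraic sets

$$Z_N=\{z\mid \pi W(z)\le0\text{ and }\pi h(z)=1\text{ for some }\pi\text{ with }|\pi|\le N\},\qquad N=1,2,\dots,$$

so some $Z_N$ has dimension $d-c$.

Let $z\in[0,1]^d$ be within a small distance $\delta$ of a point of $Z_N$, and let $\pi$ be the vector belonging to that point. The costs of the nonfixed columns are bounded away from zero on the cube. Thus $\pi W(z)\le C\delta\,q(z)$ for a constant $C$, and $\pi h(z)\ge\frac12$. Weak duality gives $Q\ge1/(2C\delta)$.

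The set $Z_N$ contains a smooth piece of dimension $d-c$, and hence contains at least a constant times $\delta^{c-d}$ points at mutual distances greater than $2\delta$. The ball of radius $\delta$ about each of them meets the cube in a set of volume at least a constant times $\delta^d$. Therefore $P\{Q>t\}\ge\text{const}\cdot t^{-c}$. Together with (a), this gives $\kappa=c$. ∥
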